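# A Sharp Depth Hierarchy for $L_p$-Nested Symmetric Distributions with Fixed Axes and Bounded Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The contours of an $L_p$-nested symmetric distribution on $\mathbb R^n$ are computed by a tree of $L_p$-norms, which may have up to $n-1$ layers. We determine how much is lost when only $d$ layers are allowed. All exponents lie in a fixed interval $[a,b]\subset(0,\infty)$. The shallow model may use any tree and rescale the coordinates, but it keeps the coordinate axes. The loss is the Kullback–Leibler divergence between the distributions of directions. For $d\ge C$ and $n\ge Cd$, where $C$ depends only on $a$ and $b$, the worst-case loss is of exact order $n\,d^{-4/3}$. If the deep tree has at most $K\ge2$ different exponents, the order is $n\min(K/d^2,d^{-4/3})$. For the full distributions, the lower bound holds with arbitrary radial distributions, and the upper bound holds for the mixed norm priors $\exp(-f^q)$, $q\le b$, and their scale mixtures. For radially non-increasing densities, the critical depth for approximation in total variation is $n^{3/4}$ in general and $n^{1/2}$ for fixed $K\ge 2$.

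## 1. Introduction

A hierarchical density model can be made more flexible by adding layers. Each layer also adds a sequential step to its algorithms and enlarges the set of structures to be searched. It is therefore useful to know how much log-likelihood depends on the depth.

We study this question for the $L_p$-nested symmetric distributions of Sinz and Bethge [2010]. Their densities have the form $\rho(f(\mathbf x))$, where $f$ is a tree of $L_p$-norms with a separate exponent at each inner node. They lie between the $L_p$-spherical distributions [Gupta and Song, 1997] and the $\nu$-spherical distributions [Fernández et al., 1995]. They include the priors behind mixed norm regularizers, and they have been used to model natural images [Sinz et al., 2009]. Sinz and Bethge obtained a normalization constant, an exact sampler and a non-linear ICA algorithm, Nested Radial Factorization (NRF), for trees of any depth. To simplify a tree they suggested removing nodes whose exponent is close to that of the parent. They did not quantify the error of a simplified tree.

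Here we find the smallest error that any simplification to depth $d$ can guarantee, up to a constant factor. We fix an interval $[a,b]$ for the exponents, keep the coordinate axes, and compare distributions of directions. For $C\le d\le n/C$ and trees with at most $K\ge2$ different exponents, the worst-case divergence per dimension is of order
$$\delta_{d,K}=\min\left(\frac K{d^2},\ \frac1{d^{4/3}}\right).$$
The lower bound comes from an explicit tree of depth $O(d)$, so depth $d$ can be separated from a constant multiple of $d$. The upper bound comes from sorting short stretches of the tree by their exponents. It applies even when every exponent is far from that of its parent. In particular, a loss of $\varepsilon$ nats per dimension is achieved with $O(\varepsilon^{-3/4})$ layers, whatever the dimension, and the power $3/4$ cannot be lowered.

We know of no earlier quantitative bound in either direction. Work on the related Dirichlet-tree distributions [Dennis, 1991] has addressed the selection of a tree from data [Turner et al., 2026]. Qi and Li [2022] replace overlapping group norms by two-layer norms, but they compare penalties and regression errors rather than distributions. Depth separations are known for neural networks [Eldan and Shamir, 2016; Telgarsky, 2016] and for circuits of softmax units [Xiao and Jia, 2026]. There a shallow model can compensate by larger size or larger weights. Likewise, the classical balancing of formulas [Brent, 1974] duplicates subformulas. These options are absent for an $L_p$-nested tree, in which each coordinate occurs once.

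Our analytic tools come from convexity theory. We use a Poincaré inequality of Klartag [2013], together with his change of variables. The derivation of transport and logarithmic Sobolev inequalities from convexity follows McCann [1997], Bobkov and Ledoux [2000] and Gentil [2008]. The use of the Prékopa–Leindler inequality in logarithmic coordinates is familiar from unconditional bodies [Bollobás and Leader, 1995]. Reading a tree from equalities among pairwise quantities goes back to Buneman [1971].

Section 2 sets up the notation. Section 3 constructs the hard distribution and proves the lower bound. Section 4 gives the matching depth reduction, and Section 5 draws consequences for total variation and NRF. The longer computations are in the appendices.

## 2. $L_p$-Nested Functions, Masses and Logarithmic Coordinates

Fix $0<a<b<\infty$. The letters $c,C$ and the symbol $O(\cdot)$ denote positive constants and bounds that depend only on $a$ and $b$. For a random variable $X$ we write $\|X\|_u=(E|X|^u)^{1/u}$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{TV}\in[0,1]$ is the total variation distance.

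An *$L_p$-nested function* is given by a rooted tree whose leaves are the coordinates and whose inner nodes have at least two children. Leaf $i$ has the value $v_i=w_i|x_i|$, with a weight $w_i>0$. An inner node $I$ with children $(I,k)$ has the value
$$v_I=\Big(\sum_kv_{I,k}^{p_I}\Big)^{1/p_I},$$
and $f(\mathbf x)=v_\emptyset$ is the value at the root. The weights correspond to a diagonal matrix $W$ in the model $\rho(f(W\mathbf x))$. A positive factor at any node can be absorbed into them. The *depth* is the largest number of inner nodes on a path from the root to a leaf. We write $n_I$ for the number of leaves under $I$, and $i\wedge j$ for the lowest common ancestor of two leaves.

Let $\mathcal V_f$ be the volume of $\{f\le1\}$. Under any density $\rho(f(\mathbf x))$, the direction of $\mathbf x$ is independent of $f(\mathbf x)$. Its distribution $\sigma_f$ has density $f^{-n}/(n\mathcal V_f)$ on the Euclidean sphere, whatever $\rho$ is. We denote by $P_f$ the distribution with density $e^{-f^b}/(\Gamma(1+n/b)\mathcal V_f)$.

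We also need pieces cut out of a tree. A piece is an $L_p$-nested function $h$ on a positive orthant whose $k$th leaf has an integer *mass* $s_k\ge1$, the size of the subtree that it replaces. Then $n_I$ is the mass under $I$, and $n$ is the total mass. The volume $\mathcal V_h$ and the distribution $P_h$ are defined with the measure $\prod_kx_k^{s_k-1}dx_k$ in place of Lebesgue measure. Unit masses give back the previous case, up to signs.

We use the following representation [Sinz and Bethge, 2010, Sections 4 and 5.2]. Under $P_h$, the root value and the vectors
$$\mathbf Y_I=\big((v_{I,k}/v_I)^{p_I}\big)_k\sim\mathrm{Dir}\big[(n_{I,k}/p_I)_k\big]\tag{1}$$
of all inner nodes are mutually independent. Moreover, $v_\emptyset^b$ is Gamma distributed with shape $n/b$.

We mostly work with $z_k=\log|x_k|$ and $V_I=\log v_I$. A second set of coordinates is $y_k=|x_k|^{1/\beta}$, where $\beta=\max(2,\lceil1/a\rceil)$. If all exponents of $h$ are at least $a$, then $h^{1/\beta}$ is a norm in $\mathbf y$, so $h^b$ is convex in $\mathbf y$.

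**Lemma 1 (Poincaré Inequality).** *Let all exponents of $h$ be at least $a$. Under $P_h$, every Lipschitz function $g(\mathbf z)$ satisfies $\|g-Eg\|_4\le C\,\|\,|\nabla g|\,\|_4$.*

*Proof.* Theorem 1.1 of Klartag [2013] concerns a density $e^{-\Phi}$ on the positive orthant such that $\Phi(y_1^\beta,y_2^\beta,\dots)$ is convex for an integer $\beta>1$. It states that
$$\mathrm{Var}\,g\le\frac{\beta^2}{\beta-1}E\sum_kx_k^2(\partial g/\partial x_k)^2 .$$
The hypothesis holds for $\Phi=h^b-\sum_k(s_k-1)\log x_k$, and the sum equals $|\nabla_{\mathbf z}g|^2$. For centered $g$, apply the inequality to $g$ and $g^2$. With $G=\|\,|\nabla g|\,\|_4$, this gives $\|g\|_4^4\le C\|g\|_4^2G^2+CG^4$, which implies the claim. ∎

## 3. A Lower Bound for Shallow Trees

In this section we compare two models through the covariance matrices of their log-magnitudes. Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $\mathbf z$ under $P_f$ and $P_{f'}$. They do not depend on the weights. With the trigamma function $\Psi'$, put
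$$\tau(s,p)=\frac{\Psi'(s/p)}{p^2}=\sum_{l\ge0}\frac1{(s+lp)^2},\qquad A_I=\mathrm{Var}\,V_I-\tau(n_I,p_I).$$
For $s\ge1$ and $p\ge a$, comparison with an integral gives
$$0\le\tau(s,p)-\frac1{ps}\le\frac1{s^2},\qquad|\partial_s\tau(s,p)|\le\frac C{s^2}.\tag{2}$$

**Lemma 2 (Log-Covariances).** *Let all exponents of $f$ be at least $a$, and let $I$ be an inner node.*

1. *Every child $J$ of $I$ satisfies $\mathrm{Var}\,V_J=A_I+\tau(n_J,p_I)$. For leaves $i\ne j$ we have $\Sigma_{ij}=A_{i\wedge j}$.*
2. *$|A_I|\le C/n_I$.*
3. *If the leaf $j$ lies under the child $S$ of $I$, then*
$$|\Sigma_{jj}-A_I-\tau(1,p_I)|\le n_S\max_i|\Sigma_{ij}-A_I|,$$
*where $i$ runs over the other leaves under $S$, and an empty maximum is zero.*

*Proof.* See Appendix A. ∎

By part 3, a leaf in a small subtree of $I$ must behave as if it had the exponent $p_I$, unless it has noticeable extra covariance with some other leaf. The next lemma turns differences of covariances into statistical distance.

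**Lemma 3 (Covariances and Overlap).** *If all exponents of $f$ and $f'$ are at least $a$, then*
$$\int\sqrt{dP_f\,dP_{f'}}\le\exp\big(-c\,\|\Sigma-\Sigma'\|_F^2\big),$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* See Appendix B. ∎

We now construct the function that shallow trees cannot imitate.

**Example 1 (Periodic Chains).** Let $K\ge2$, $L\ge1$ and $\kappa=\min(K-1,\lfloor L^{2/3}\rfloor)$. Let $N=\Lambda L$, where the integer $\Lambda\ge4$ is chosen below. A *block* has $N$ coordinates. Of these, $N-2L$ form the *base*, and $f_0$ is their $L_b$-norm. The others are numbered $1,\dots,2L$ and attached one at a time:
$$f_j=\big(f_{j-1}^{p_j}+|x_j|^{p_j}\big)^{1/p_j},\qquad p_{2t-1}=b,\qquad p_{2t}=a+\frac{b-a}{2\kappa}\,(t\bmod\kappa).$$
For $n\ge N$, let $f$ be the $L_b$-norm of $\lfloor n/N\rfloor$ disjoint copies of $f_{2L}$ and of the remaining coordinates. It has at most $K$ different exponents and depth at most $2L+2$.

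Under $P_f$ the blocks are independent, and each has the distribution $P_{f_{2L}}$. Let $A_j$ belong to the node $f_j$. By Lemma 2 and (2), the logarithm of $f_j$ has variance $1/(bN)+O(L/N^2)$. Hence
$$NA_j=\frac1b-\frac1{p_j}+O(1/\Lambda).$$
Since $p_j\le(a+b)/2$ for even $j$, we can fix $\Lambda$ and $\gamma>0$, depending only on $a,b$, so that
$$|A_j|\le\frac\gamma L\quad(j\text{ odd}),\qquad-\frac CL\le A_j\le-\frac{4\gamma}L\quad(j\text{ even}).\tag{3}$$
If any one base leaf is given the number $0$, then
$$\Sigma_{ij}=A_j\quad(0\le i<j\le2L),\qquad\Sigma_{jj}=A_j+\tau(1,p_j)\quad(j\ge1).\tag{4}$$

Two even leaves of a block are either far apart in the chain or have noticeably different exponents. A shallow tree must place many such leaves at the same level. We show that both kinds of pairs then cause errors.

**Lemma 4 (Rows with Large Error).** *There are constants $\epsilon>0$ and $C_0$ with the following property. Let $L\ge C_0d$, let $f$ be as in Example 1, and let $f'$ have depth at most $d$ and exponents at least $a$. Then, in each block, at least $L/2$ leaves index a row of $\Sigma'-\Sigma$ whose Euclidean norm exceeds $\theta=\epsilon\sqrt\kappa/L$.*

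*Proof.* Call a leaf *good* if its row has norm at most $\theta$. Call an entry of $\Sigma'-\Sigma$ *large* if its absolute value is at least $\gamma/L$. For $\epsilon\le\gamma/2$, the row of a good leaf has at most $\kappa/4$ large entries.

Suppose that fewer than $L/2$ leaves of some block fail to be good. Choose a good base leaf as leaf $0$. Let $\mathcal G$ be the set of good even leaves $j\ge2$ for which the entry $(0,j)$ is not large. Then $|\mathcal G|\ge L/2-\kappa/4\ge L/4$.

From now on, all ancestors are taken in the tree of $f'$. For $j\in\mathcal G$ put $I(j)=0\wedge j$. These nodes are ancestors of leaf $0$, so there are at most $d$ of them.

*Step 1: these nodes are small.* By (3) and (4), every $j\in\mathcal G$ satisfies
$$A'_{I(j)}=\Sigma'_{0j}<-3\gamma/L.$$
Part 2 of Lemma 2 gives $n_{I(j)}\le CL$. For each such node $I$, let $t_I$ count all leaves $i$, from any block or none, with $0\wedge i=I$. These sets of leaves are disjoint and lie under the highest $I(j)$. Thus $\sum_It_I\le CL$.

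*Step 2: leaves that share a node have different exponents.* Suppose that $j<j'$ are in $\mathcal G$, with $p_j=p_{j'}$ and $I(j)=I(j')=I$. At least $\kappa$ odd numbers lie between $j$ and $j'$. For one of them, say $i$, none of the entries $(0,i)$, $(j,i)$, $(j',i)$ is large. By (3) and (4),
$$\Sigma'_{0i}>-2\gamma/L,\qquad\Sigma'_{ji}>-2\gamma/L,\qquad\Sigma'_{j'i}<-3\gamma/L.$$
The first inequality shows that $0\wedge i\ne I$. If $0\wedge i$ is below $I$, then $j\wedge i=j'\wedge i=I$. If it is above $I$, then $j\wedge i=j'\wedge i=0\wedge i$. In both cases $\Sigma'_{ji}=\Sigma'_{j'i}$, which contradicts the other two inequalities.

*Step 3: few different exponents fit at one node.* Let $j\in\mathcal G$ and $I=I(j)$. The child of $I$ that contains $j$ has at most $t_I$ leaves. All off-diagonal entries in row $j$ of $\Sigma$ are $O(1/L)$, so $|\Sigma'_{ij}-\Sigma'_{0j}|\le C/L+2\theta$ for $i\ne j$. By (4), $\Sigma'_{jj}-\Sigma'_{0j}$ is within $2\theta$ of $\tau(1,p_j)$. Part 3 of Lemma 2, applied to $f'$, yields
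$$|\tau(1,p_j)-\tau(1,p'_I)|\le Ct_I(1/L+\theta).$$
On $[a,b]$ we have $-\partial_p\tau(1,p)\ge2/(1+b)^3$. By Step 2, the numbers $\tau(1,p_j)$ with $I(j)=I$ are therefore at least $c/\kappa$ apart. So there are at most $1+C\kappa t_I(1/L+\theta)$ of them.

Summing over $I$ and using $\kappa\le L^{2/3}$, we obtain
$$L/4\le|\mathcal G|\le d+CL\,(L^{-1/3}+\epsilon).$$
This is false if $\epsilon$ is small and $C_0$ is large. ∎

**Proposition 1 (Lower Bound).** *Let $d\ge1$, $2\le K\le\infty$ and $n\ge Cd$. There is an $L_p$-nested function $f$ on $\mathbb R^n$, of depth at most $Cd$ and with at most $K$ different exponents in $[a,b]$, with the following property. Every $L_p$-nested $f'$ of depth at most $d$ with exponents in $[a,\infty)$ satisfies*
$$\mathrm{KL}(\sigma_f\|\sigma_{f'})\ge c\,n\,\delta_{d,K},\qquad\mathrm{TV}(\sigma_f,\sigma_{f'})\ge1-e^{-c\,n\,\delta_{d,K}}.$$
*The same bounds hold for any two densities $\rho(f(\mathbf x))$ and $\rho'(f'(\mathbf x))$.*

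*Proof.* Take Example 1 with $L=\lceil C_0d\rceil$. Lemma 4 gives
$$\|\Sigma-\Sigma'\|_F^2\ge\Big\lfloor\frac nN\Big\rfloor\frac L2\cdot\frac{\epsilon^2\kappa}{L^2}\ge c\,n\,\delta_{d,K}.$$
Multiply $f'$ by a constant so that $\mathcal V_{f'}=\mathcal V_f$. This changes neither $\sigma_{f'}$ nor $\Sigma'$. Put
$$T=\frac{d\sigma_{f'}}{d\sigma_f}=(f/f')^n,\qquad \bar f=\Big(\frac{f^b+f'^b}2\Big)^{1/b}.$$
We may assume $n\ge b$, so that $\bar f^n\le(f^n+f'^n)/2$. By Lemma 3, with expectations under $\sigma_f$,
$$e^{-cn\delta_{d,K}}\ge\int\sqrt{dP_f\,dP_{f'}}=\frac{\mathcal V_{\bar f}}{\mathcal V_f}=E(f/\bar f)^n\ge E\frac{2T}{1+T}.$$
The last term is at least $E\min(1,T)=1-\mathrm{TV}(\sigma_f,\sigma_{f'})$. By Jensen's inequality and $ET=1$, its logarithm is at least
$$E\log T-E\log\tfrac{1+T}2\ge-\mathrm{KL}(\sigma_f\|\sigma_{f'}).$$
Finally, passing from $\mathbf x$ to its direction cannot increase either distance. ∎

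## 4. A Matching Depth Reduction

To show that Proposition 1 is sharp, we cut a tree into pieces and make each piece shallow. We need a measure of error that adds up over the pieces. For $h$ and $h'$ with the same leaves and masses, define the *cost*
$$\mathcal D(h,h')=\frac nb\log E\,(h'/h)^b+\log\frac{\mathcal V_{h'}}{\mathcal V_h},$$
with the expectation under $P_h$. The cost is unchanged if $h'$ is multiplied by a constant, or if the coordinates are rescaled in both functions. In this section all exponents lie in $[a,b]$.

**Lemma 5 (Composition).** *Let $f=h(f_1,\dots,f_r)$, where the $f_k$ act on disjoint groups of $s_k$ coordinates. For any $h'$ and $f_1',\dots,f_r'$ there are $c_k>0$ such that $f'=h'(c_1f_1',\dots,c_rf_r')$ satisfies*
$$\mathcal D(f,f')\le\mathcal D(h,h')+\sum_k\mathcal D(f_k,f_k').$$

*Proof.* Use polar coordinates in each group. Under $P_f$, the vector $(f_k)_k$ has distribution $P_h$. It is independent of the directions of the groups, which have the distributions $\sigma_{f_k}$. Choose $c_k$ so that $E(c_kf'_k/f_k)^b=1$. Then $\mathcal D(f_k,f_k')=\log(\mathcal V_{c_kf'_k}/\mathcal V_{f_k})$.

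Since the exponents of $h'$ are at most $b$, the function $h'^b$ is concave in the $b$th powers of its arguments. Jensen's inequality for the directions gives $E(f'/f)^b\le E(h'/h)^b$. The claim follows from $\mathcal V_f=\mathcal V_h\prod_ks_k\mathcal V_{f_k}$ and the same formula for $f'$. ∎

The two terms of the cost nearly cancel for the pieces that we use. The next lemma accounts for this cancellation. The gradients $\pi=\nabla_{\mathbf z}\log h$ and $\pi'=\nabla_{\mathbf z}\log h'$ are probability vectors, by homogeneity. Thus $\mathrm{KL}(\pi\|\pi')$ is a non-negative random variable under $P_h$.

**Lemma 6 (Cost and Gradients).** *With $\Delta=\log(h'/h)$,*
$$\mathcal D(h,h')\le Cn\,\big\|\mathrm{KL}(\pi\|\pi')\big\|_2\,\big\|e^{b|\Delta|}\big\|_2^2.$$

*Proof.* See Appendix C. ∎

A *chain* is a binary piece that starts from a base leaf and attaches side leaves $1,\dots,r$ one after the other, with exponents $p_1,\dots,p_r$.

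**Lemma 7 (Sorting a Chain).** *Let $h$ be a chain with base mass $m\ge C$ and total side mass $g\le m$. Let $p'_k\in[a,b]$ satisfy $|p'_k-p_k|\le\eta$. There is a piece $h'$, whose depth is the number of different values $p_k'$, such that*
$$\mathcal D(h,h')\le C\big(g^2/m^2+g\eta^2\big).$$

*Proof.* See Appendix D. ∎

**Example 2.** Consider a chain whose base mass and number of unit side leaves are both of order $d$. Cut it into windows of $g$ leaves and round the exponents to precision $\eta$. Each window then needs about $1/\eta$ layers, so we save a constant factor in depth when $\eta$ is a large multiple of $1/g$. The total cost is $O(g/d+d/g^2)$. The best choice is $g=d^{2/3}$, which costs $O(d^{-4/3})$ per leaf. This window length is also the order of the period in Example 1 with $K=\infty$.

For the depth to be independent of $n$, the top of the tree needs separate treatment.

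**Lemma 8 (Flattening the Top).** *Let $h$ be a binary piece whose inner nodes all have mass at least $M\ge1$. There is a piece $h'$ of depth at most two with $\mathcal D(h,h')\le CnM^{-1/3}$.*

*Proof.* See Appendix E. ∎

These steps are combined in the following procedure.

> **Algorithm 1 (Depth Reduction).**
>
> **Input:** $f$ with at most $K$ different exponents, and a large integer $m_0$.
>
> 1. Make the tree binary by splitting nodes, which leaves $f$ unchanged. Put $m_j=2^jm_0$, $J=\lceil5\log_2m_0\rceil$, $\kappa=\min(K,m_0^{2/3})$ and $\epsilon_j=\min(1,2^{j/2}\kappa/m_0)$.
> 2. Keep all nodes of mass at most $m_0$.
> 3. For each $0\le j<J$, the nodes with mass in $(m_j,2m_j]$ form paths. Keep the lowest node of each path. Cut the rest greedily into windows of consecutive nodes with side mass at most $\epsilon_jm_j$. A node whose own side mass is larger forms a window by itself and is kept.
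> 4. Apply Lemma 7 to every other window. If $K\le m_0^{2/3}$, leave the exponents as they are. Otherwise round them to a uniform grid of $\lceil(j+1)\kappa\rceil$ points in $[a,b]$.
> 5. Apply Lemma 8 to the nodes of mass greater than $m_J$, if there are any.
> 6. Join the pieces from the leaves upwards by Lemma 5, and return the resulting function $f'$.

**Proposition 2 (Upper Bound).** *Let $d\ge C$, and let $f$ be any $L_p$-nested function on $\mathbb R^n$ with at most $K$ different exponents, all in $[a,b]$. There is an $L_p$-nested $f'$ of depth at most $d$, with exponents in $[a,b]$, such that*
$$\mathrm{KL}(\sigma_f\|\sigma_{f'})\le C\,n\,\delta_{d,K}.$$
*For each $0<q\le b$ and a suitable $t>0$, the same bound holds between the densities proportional to $e^{-f^q}$ and $e^{-tf'^q}$. It also holds between their scale mixtures with a common mixing distribution.*

*Proof.* Run Algorithm 1. A node with mass in $(m_j,2m_j]$ has at most one child in that range, so these nodes do form paths. Different paths have disjoint sets of leaves under them, so there are at most $n/m_j$ paths. Above its lowest node, each path has side mass less than $m_j$. Every window has base mass greater than $m_j$, so Lemma 7 applies.

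*Cost.* The rounding error $\eta_j$ is zero unless $\kappa^3=m_0^2$. In either case $\eta_j^2\le C(j+1)^{-2}\kappa/m_0^2$. The windows of scale $j$ therefore cost at most
$$\frac n{m_j}\,C\big(\epsilon_j+m_j\eta_j^2\big)\le\frac{Cn\kappa}{m_0^2}\Big(2^{-j/2}+\frac1{(j+1)^2}\Big).$$
Since $m_J\ge m_0^6$, the top costs at most $Cn/m_0^2$. Lemma 5 gives $\mathcal D(f,f')\le Cn\kappa/m_0^2$.

*Depth.* Two consecutive windows have total side mass greater than $\epsilon_jm_j$. Hence a path has at most $3/\epsilon_j$ windows, each of new depth at most $2(j+1)\kappa$. A leaf lies under at most one path of each scale. As $\kappa/\epsilon_j\le m_0^{2/3}+2^{-j/2}m_0$, the depth of $f'$ is at most
$$m_0+2+\sum_{j<J}\big(1+6(j+1)\kappa/\epsilon_j\big)\le C_1m_0.$$
The choice $m_0=\lfloor d/C_1\rfloor$ gives depth at most $d$ and $\mathcal D(f,f')\le Cn\delta_{d,K}$.

*Divergences.* We have
$$\mathrm{KL}(\sigma_f\|\sigma_{f'})=nE\log(f'/f)+\log(\mathcal V_{f'}/\mathcal V_f).$$
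For $t=1/E(f'/f)^q$, the divergence between the two stated densities is
$$\frac nq\log E(f'/f)^q+\log(\mathcal V_{f'}/\mathcal V_f).$$
Both are at most $\mathcal D(f,f')$ by Jensen's inequality. Multiplying by an independent random scale cannot increase the divergence. ∎

## 5. Critical Depth and Nested Radial Factorization

Let $\mathcal F_{n,K}$ be the set of $L_p$-nested functions on $\mathbb R^n$ with at most $K$ different exponents, all in $[a,b]$. Let $\mathcal S_{n,d}$ be the set of those with depth at most $d$ and any exponents in $[a,b]$. The two propositions give the announced rate.

**Corollary 1 (Depth Hierarchy).** *For $2\le K\le\infty$, $d\ge C$ and $n\ge Cd$,*
$$c\,n\,\delta_{d,K}\le\sup_{f\in\mathcal F_{n,K}}\ \inf_{f'\in\mathcal S_{n,d}}\mathrm{KL}(\sigma_f\|\sigma_{f'})\le C\,n\,\delta_{d,K}.$$

They also locate the depth at which a single sample stops revealing the simplification.

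**Corollary 2 (Critical Depth).** *Consider the densities $\rho(f(\mathbf x))$ with $f\in\mathcal F_{n,K}$ and $\rho$ non-increasing. Let $T(n,d,K)$ be the supremum of their total variation distances from the set of all densities $\rho'(f'(\mathbf x))$ with $f'\in\mathcal S_{n,d}$. Put $d_*=n^{3/4}$ if $K=\infty$, and $d_*=n^{1/2}$ if $K\ge2$ is fixed and finite. As $n\to\infty$,*
$$T(n,d,K)\to0\ \text{ if }d/d_*\to\infty,\qquad T(n,d,K)\to1\ \text{ if }d/d_*\to0.$$

*Proof.* In the two cases $n\delta_{d,K}$ tends to $0$ and to $\infty$, respectively. The second claim follows from Proposition 1. For the first, take $f'$ from Proposition 2, scaled so that $\mathcal V_{f'}=\mathcal V_f$. Then $\rho(f')$ is a density. Since $\rho$ is non-increasing,
$$\int\min(\rho(f),\rho(f'))=\int\rho(\max(f,f'))=\frac{\mathcal V_{\max(f,f')}}{\mathcal V_f}=1-\mathrm{TV}(\sigma_f,\sigma_{f'}).$$
This tends to one by Pinsker's inequality. ∎

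For $K=2$ and $[a,b]=[1,2]$, Example 1 consists only of $L_1$- and $L_2$-norms. So depth of order $\sqrt n$ is already needed for nested group Lasso norms.

NRF maps an $L_p$-nested model invertibly to a factorial distribution, using one round of radial remappings per layer. Suppose that the data have density proportional to $e^{-f^q}$, with $f\in\mathcal F_{n,K}$ and $q\le b$. Apply the NRF map of the shallow model from Proposition 2. Invertible maps preserve the divergence, and multi-information is the smallest divergence from a factorial distribution. Hence $d\ge C$ rounds leave a multi-information of at most $C\delta_{d,K}$ per dimension, however deep $f$ is.

## 6. Conclusion

For exponents in a fixed interval and fixed coordinate axes, the worst-case value of the layers beyond the first $d$ decays like $d^{-4/3}$ per dimension. With a bounded number of different exponents it decays like $d^{-2}$. Periodic chains force these rates, and sorting windows of the tree attains them.

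The upper bound carries over to models with an arbitrary invertible filter matrix $W$, because the shallow model can reuse the same filters with new scales. The lower bound covers shallow models whose filters agree with those of the deep model up to order, sign and scale. We have not proved it for shallow models that may also mix the filters. We have not tried to optimize the constants.

## Appendix A. Log-Covariances

*Proof of Lemma 2.* If $\mathbf Y\sim\mathrm{Dir}[(\alpha_k)_k]$, then
$$\mathrm{Cov}(\log Y_k,\log Y_l)=\Psi'(\alpha_k)\mathbf 1_{k=l}-\Psi'\Big(\sum_j\alpha_j\Big).$$
Part 1 follows from $V_{I,k}=V_I+p_I^{-1}\log Y_{I,k}$ and the independence in (1).

For part 2, note that $\mathrm{Var}\,V_\emptyset=\tau(n,b)\le C/n$. By (2), the variance grows by at most $C(1/n_J-1/n_I)$ from a node $I$ to its child $J$. These bounds telescope. So both $\mathrm{Var}\,V_I$ and $\tau(n_I,p_I)$ lie in $[0,C/n_I]$.

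For part 3, we first show that for $s'\le s$ and $p\ne q$,
$$1\le\frac{\tau(s',p)-\tau(s',q)}{\tau(s,p)-\tau(s,q)}\le\frac s{s'}.\tag{5}$$
The function $-\partial_p\tau=\sum_l2l(s+lp)^{-3}$ is positive and decreasing in $s$, which gives the left inequality. For the right one, we need $-s\,\partial_p\tau=p^{-2}\omega'(s/p)$ to be increasing in $s$, where $\omega(x)=x^2\Psi'(x)$. Now $\Psi'$ is the Laplace transform of the convex function
$$\chi(t)=\frac t{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2 .$$
Two integrations by parts give $\omega(x)=x+\frac12+\int_0^\infty\chi''(t)e^{-xt}dt$. So $\omega$ is convex, and (5) follows.

Let $\Theta$ be the maximum in the statement. For nodes $J$ on the path from $S$ to $j$, put
$$u_J=\mathrm{Var}\,V_J-A_I-\tau(n_J,p_I).$$
Then $u_S=0$, and we must bound $|u_j|$. Let $J$ be an inner node of the path, with successor $J'$. Since $J=i\wedge j$ for some other leaf $i$ under $S$, the number $\alpha=A_J-A_I$ satisfies $|\alpha|\le\Theta$. By the definition of $A_J$ and part 1,
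$$u_J-\alpha=\tau(n_J,p_J)-\tau(n_J,p_I),\qquad u_{J'}-\alpha=\tau(n_{J'},p_J)-\tau(n_{J'},p_I).$$
By (5), $u_{J'}=\lambda u_J-(\lambda-1)\alpha$ for some $\lambda\in[1,n_J/n_{J'}]$. Therefore
$$|u_{J'}|+\Theta\le\frac{n_J}{n_{J'}}\,(|u_J|+\Theta).$$
Iterating along the path gives $|u_j|+\Theta\le n_S\Theta$. ∎

## Appendix B. Covariances and Overlap

*Proof of Lemma 3.* Signs are uniform under both distributions and can be dropped. Let $P$ and $P'$ be the resulting distributions of $\mathbf y$. The density of $P$ is $e^{-U}$, where $U$ is a convex function plus $-(\beta-1)\sum_i\log y_i$. The same holds for $P'$.

Put $H=-\log\int\sqrt{dP\,dP'}$ and $dR=e^H\sqrt{dP\,dP'}$. Then
$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|P')=2H.$$
All three densities are log-concave, so they have finite second moments and entropies.

Let $(\mathbf y,\tilde{\mathbf y})$ be the optimal coupling of $P$ and $R$ for the quadratic cost. By displacement convexity [McCann, 1997], the differential entropy of the midpoint $(\mathbf y+\tilde{\mathbf y})/2$ is at least the mean of the two entropies. The divergence of the midpoint's distribution from $P$ is non-negative. Hence
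$$\tfrac12\mathrm{KL}(R\|P)\ge E\Big[\tfrac{U(\mathbf y)+U(\tilde{\mathbf y})}2-U\big(\tfrac{\mathbf y+\tilde{\mathbf y}}2\big)\Big]\ge(\beta-1)\sum_iE\log\cosh\frac{z_i-\tilde z_i}{2\beta}.$$
Do the same for $P'$, and glue the two couplings along $R$. Since $\log\cosh t\ge c\min(1,t^2)$, we obtain a coupling $(\mathbf z,\mathbf z')$ whose difference $\mathbf X=\mathbf z-\mathbf z'$ satisfies
$$\sum_ie_i\le CH,\qquad\text{where } e_i=E\min(1,X_i^2).$$

By Lemma 1, for every unit vector $\mathbf u$, the centered versions of $\langle\mathbf u,\mathbf z\rangle$ and $\langle\mathbf u,\mathbf z'\rangle$ have $L^4$ norm at most $C$. Let $X_i^*$ be the difference of two independent copies of $X_i$. Then $\|X_i^*\|_4\le C$ and $E\min(1,X_i^{*2})\le4e_i$. The inequalities of Jensen and Hölder give
$$\|X_i-EX_i\|_{4/3}\le\|X_i^*\|_{4/3}\le\|\min(1,|X_i^*|)\|_2\,\|\max(1,|X_i^*|)\|_4\le C\sqrt{e_i}.$$

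Finally, $\Sigma-\Sigma'=\mathrm{Cov}(\mathbf X,\mathbf z)+\mathrm{Cov}(\mathbf z',\mathbf X)$. The $i$th row of the first matrix has norm
$$\sup_{|\mathbf u|=1}\mathrm{Cov}(X_i,\langle\mathbf u,\mathbf z\rangle)\le C\sqrt{e_i}.$$
The same bound holds for the $i$th column of the second matrix. Thus $\|\Sigma-\Sigma'\|_F^2\le CH$. ∎

## Appendix C. Cost and Gradients

*Proof of Lemma 6.* With $\bar\Delta=\Delta-E\Delta$, split the cost as
$$\mathcal D(h,h')=\Big[nE\Delta+\log\frac{\mathcal V_{h'}}{\mathcal V_h}\Big]+\frac nb\log Ee^{b\bar\Delta}.\tag{6}$$

The first term is bounded by the argument of Bobkov and Ledoux [2000] and Gentil [2008]. We include it because our potentials are not super-linear. Regard $F=\log h$ and $F'=\log h'$ as convex functions of $\mathbf z$. The function $h'^a$ is convex and homogeneous of degree one in the variables $x_k^a$, so it lies above its tangent planes. With $\pi,\pi'$ evaluated at $\mathbf z$, this and Jensen's inequality give, for every $\mathbf u'$,
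$$F'(\mathbf u')\ge F'(\mathbf z)+\frac1a\log\sum_k\pi_k'e^{a(u'_k-z_k)}\ge F'(\mathbf z)+\langle\pi,\mathbf u'-\mathbf z\rangle-\frac1a\mathrm{KL}(\pi\|\pi').$$
Also $F(\mathbf u)\ge F(\mathbf z)+\langle\pi,\mathbf u-\mathbf z\rangle$. Put $\psi=\Delta-\mathrm{KL}(\pi\|\pi')/a$. For $0<t<1$ and $\mathbf z=(1-t)\mathbf u+t\mathbf u'$, the linear terms cancel, and
$$(1-t)F(\mathbf u)+tF'(\mathbf u')\ge F(\mathbf z)+t\psi(\mathbf z).$$

On the hyperplane where the last coordinate vanishes, $e^{\langle\mathbf s,\mathbf z\rangle-nF}$ has integral $n\mathcal V_h$. After normalization it is the density, under $P_h$, of the differences from the last coordinate. The Prékopa–Leindler inequality on this hyperplane yields
$$(\mathcal V_{h'}/\mathcal V_h)^t\le Ee^{-tn\psi}.$$
The function $\psi$ grows at most linearly, since $\Delta$ and each $\log\pi'_k$ are Lipschitz. The log-concave density has exponential tails, so we may differentiate at $t=0$. This bounds the first term of (6) by $\frac naE\,\mathrm{KL}(\pi\|\pi')$.

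The second term of (6) is at most
$$\frac nbE\big(e^{b\bar\Delta}-1-b\bar\Delta\big)\le nb\,E\big(\bar\Delta^2e^{b|\bar\Delta|}\big)\le nb\,\|\bar\Delta\|_4^2\,\|e^{b|\Delta|}\|_2^2.$$
Pinsker's inequality gives $|\nabla\Delta|^2=|\pi'-\pi|^2\le2\,\mathrm{KL}(\pi\|\pi')$. So $\|\bar\Delta\|_4^2\le C\|\mathrm{KL}(\pi\|\pi')\|_2$ by Lemma 1. ∎

## Appendix D. Sorting a Chain

In this appendix and the next, we rescale the coordinates so that $h$ is in *mean form*. This means that leaves have the log-values $V_k=z_k$, and inner nodes compute
$$V_I=\frac1{p_I}\log\sum_k\frac{n_{I,k}}{n_I}e^{p_IV_{I,k}}.$$
These log-values differ from the earlier ones only by constants. The Dirichlet variables in (1) become $Y_{I,k}=\frac{n_{I,k}}{n_I}e^{p_I(V_{I,k}-V_I)}$. The component $\pi_k$ is the product of these variables along the path to leaf $k$.

Let $G_\alpha$ be a Gamma variable with shape $\alpha\ge1/b$ and mean one. Its logarithm has mean $O(1/\alpha)$ and, for each fixed $j\ge2$, a $j$th cumulant of size $O(\alpha^{1-j})$. Thus $\|\log G_\alpha\|_u\le C/\sqrt\alpha$ for each fixed $u$. Fixed positive moments of $G_\alpha$ are bounded. So are fixed negative moments, once $\alpha$ is large.

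*Proof of Lemma 7.* Give the base leaf the index $0$. All quantities in Lemma 6 are invariant under a common shift of the $z_k$, so we subtract $z_0$ from all of them. Put
$$\phi(x;w,p)=\frac1p\log\big(1+w(e^{px}-1)\big).$$
The log-values of the nodes of $h$ satisfy $F_0=0$ and
$$F_k=F_{k-1}+\phi_k,\qquad\phi_k=\phi(\xi_k;w_k,p_k),\qquad\xi_k=z_k-F_{k-1},$$
where $w_k=s_k/n_k$ and $n_k=m+s_1+\dots+s_k$.

Let $h'$ be the chain in mean form that attaches leaf $k$ with exponent $p_k'$, in an order $\prec$ in which these exponents are non-decreasing. Adjacent nodes with equal exponents merge, which gives the stated depth. Let $F'_k$ be the log-value just after leaf $k$ is attached, and $F'_{k-}$ the one just before. Then
$$F'_k=F'_{k-}+\phi(z_k-F'_{k-};w_k',p_k'),$$
where $w'_k$ is the share of leaf $k$ in the mass of its new parent. Both $w_k$ and $w_k'$ are at most $\min(\frac12,s_k/m)$.

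Define $\phi_k'=\phi(\xi_k;w_k',p_k')$, $S_k=\sum_{j\preceq k}\phi_j'$, and
$$B=\max_k|F_k|+\max_k\Big|\sum_{j\le k}p_j\phi_j\Big|+\max_k|S_k|,\qquad\varepsilon=\eta+\frac{\sqrt g}m.$$

*Step 1: a deterministic bound.* Put $U_k=F_k'-S_k$, with initial value zero. Since $0<\partial_x\phi<1$, the mean value theorem gives a $\lambda\in(0,1)$ with
$$U_k=U_{k-}+\lambda(F_{k-1}-F'_{k-})=(1-\lambda)U_{k-}+\lambda(F_{k-1}-S_{k-}).$$
By induction $|U_k|\le B$. Hence $|F_k'|\le2B$ and $|\Delta|\le3B$.

For $k\ge1$, the product formula for the gradients reads
$$\log\frac{n\pi_k}{s_k}=p_k\xi_k-\sum_{j\ge k}p_j\phi_j,\qquad\log\frac{n\pi'_k}{s_k}=p'_k(z_k-F'_{k-})-\sum_{j\succeq k}p_j'(F'_j-F'_{j-}).$$
The $p_j'$ are monotone along $\prec$, so summation by parts bounds the last sum by $CB$. The two logarithms are therefore $p_k\xi_k+O(B)$ and $p_k'\xi_k+O(B)$. In the same way $\pi_0'\ge\frac12e^{-CB}$.

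Write $l_k=\log(\pi_k'/\pi_k)$, so that
$$\mathrm{KL}(\pi\|\pi')=\sum_{k\ge0}\pi_k(e^{l_k}-1-l_k).$$
A term with $k\ge1$ is at most $(\pi_k+\pi_k')l_k^2$. The term with $k=0$ is at most $(\pi_0-\pi_0')^2/\pi_0'$. Since both gradients sum to one,
$$(\pi_0-\pi_0')^2\le\Big(\sum_{k\ge1}(\pi_k+\pi_k')|l_k|\Big)^2\le2\sum_{k\ge1}(\pi_k+\pi'_k)l_k^2.$$
Altogether,
$$\mathrm{KL}(\pi\|\pi')\le Ce^{CB}\sum_{k\ge1}\frac{s_k}n\,(1+e^{b\xi_k})\,(\eta|\xi_k|+B)^2.\tag{7}$$

*Step 2: moments.* By (1), the $\xi_k$ are independent. Moreover, $e^{p_k\xi_k}$ is distributed as a ratio $G_{s_k/p_k}/G_{n_{k-1}/p_k}$ of independent variables. Recall that $s_k\le m\le n_{k-1}$ and $|e^x-1|\le|x|(1+e^x)$. For fixed $u$, large $m$ and $t\in[a,b]$, we get
$$\|\xi_k\|_u+\|e^{t\xi_k}-1\|_u\le\frac C{\sqrt{s_k}},\qquad Ee^{p_k\xi_k}=1+O(1/m).$$
In particular $t\mapsto Ee^{t\xi_k}$ has a bounded derivative on $[a,b]$. So $Z=e^{p_k'\xi_k}$ satisfies $|EZ-1|\le C(\eta+1/m)$.

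For $x\ge-\frac12$ we have $|\log(1+x)|\le2|x|$ and $|\log(1+x)-x|\le x^2$. With $x=w_k'(Z-1)$, this gives
$$\|\phi_k'\|_8\le\frac{C\sqrt{s_k}}m,\qquad|E\phi_k'|\le\frac{Cs_k}m\Big(\eta+\frac1m\Big).$$
Also $e^{a|\phi_k'|}\le1+w_k'(Z+2)$. Hence, for each fixed positive integer $u$,
$$Ee^{ua|\phi_k'|}\le1+w_k'\,E(Z+3)^u\le1+Cs_k/m.$$
The same three bounds hold for $\phi_k$.

Each term of $B$ is a maximum of partial sums of independent variables. The means contribute at most $C(\eta+g/m^2)\le C\varepsilon$. By the inequalities of Doob and of Marcinkiewicz and Zygmund, the centered parts contribute at most $C\sqrt g/m$ in $L^8$. The exponential moments multiply to at most $e^{Cg/m}\le C$. Therefore
$$\|B\|_8\le C\varepsilon,\qquad Ee^{uB}\le C\ \text{ for each fixed }u\text{ and large }m.$$

We need only finitely many values of $u$, all determined by $a$ and $b$. Hölder's inequality in (7) now gives $\|\mathrm{KL}(\pi\|\pi')\|_2\le Cg\varepsilon^2/n$. Also $\|e^{b|\Delta|}\|_2\le C$. Lemma 6 yields
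$$\mathcal D(h,h')\le Cg\varepsilon^2\le C(g\eta^2+g^2/m^2).\qquad∎$$

## Appendix E. Flattening the Top

*Proof of Lemma 8.* Let $h$ be in mean form, and let $p_k$ be the exponent of the parent of leaf $k$. Round $p_k$ to the nearest point $p'_k$ of a uniform grid of $R=\lceil M^{1/3}\rceil$ points in $[a,b]$. For each grid point $q$ that occurs, join the leaves with $p_k'=q$ under one node with exponent $q$, and let $n_q$ be its mass. Join these nodes under a root with exponent $b$. Let $h'$ be the resulting function in mean form. Nodes with a single child act as the identity and can be omitted.

*The volumes.* Define
$$\lambda(s,p)=\log\int_{\mathbb R}\exp\Big(sz-\frac sp(e^{pz}-1)\Big)dz=\log\Gamma\Big(\frac sp\Big)+\frac sp-\frac sp\log\frac sp-\log p.$$
Stirling's formula and its derivative give
$$\lambda(s,p)=\frac12\log\frac{2\pi}{sp}+O(1/s),\qquad\partial_p\lambda(s,p)=O(1).$$
By homogeneity, a node $I$ maps the measure $\prod_ke^{n_{I,k}V_{I,k}}dV_{I,k}$ to a multiple of $e^{n_IV_I}dV_I$. Integrating $\exp(-\frac{n_I}{p_I}(e^{p_IV_I}-1))$ against both shows that the logarithm of the multiple is $\sum_k\lambda(n_{I,k},p_I)-\lambda(n_I,p_I)$. Writing $I^+$ for the parent of an inner node $I$, we obtain
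$$\log(n\mathcal V_h)=\sum_k\lambda(s_k,p_k)+\sum_{I\ne\emptyset}\big[\lambda(n_I,p_{I^+})-\lambda(n_I,p_I)\big]-\lambda(n,p_\emptyset).$$
This is the volume formula of Sinz and Bethge, written in mean form.

Each bracket equals $\frac12\log(p_I/p_{I^+})+O(1/M)$. At most $n/M$ inner nodes have no inner child, so the inner nodes split into at most $n/M$ downward paths. The logarithms telescope on each path, and there are fewer than $n$ brackets. Their sum is thus $O(n/M)$.

The formula for $h'$ has at most $R$ brackets, each $O(1)$. The leaf terms of the two formulas differ by $O(n/R)$ in total, and the root terms differ by $O(1)$. Since $n\ge M$,
$$|\log(\mathcal V_{h'}/\mathcal V_h)|\le C(n/R+n/M+R)\le CnM^{-1/3}.$$

*The moment.* Subtract the root's log-value from all log-values of $h$. Then
$$(h'/h)^b=\sum_q\frac{n_q}nS_q^{b/q},\qquad S_q=\sum_{k:\,p_k'=q}\frac{s_k}{n_q}e^{qz_k}.$$
For a child $J$ of $I$, put $\zeta_J=V_J-V_I$. By (1),
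$$Ee^{t\zeta_J}=EG_{n_J/p_I}^{t/p_I}\Big/EG_{n_I/p_I}^{t/p_I}.$$
For bounded $u\ge0$, the derivative of $\log EG_\alpha^u$ in $\alpha$ is $\Psi(\alpha+u)-\Psi(\alpha)-u/\alpha=O(\alpha^{-2})$. Using independence along paths, we get for bounded $t\ge0$
$$|\log Ee^{t\zeta_J}|\le C\Big(\frac1{n_J}-\frac1{n_I}\Big),\qquad|\log Ee^{tV_J}|\le\frac C{n_J}.\tag{8}$$

Let leaf $k$ have parent $I$ and $p_k'=q$. Then $z_k=\zeta_k+V_I$, with independent summands. By (8),
$$\|e^{qV_I}-1\|_2\le CM^{-1/2},\qquad\mathrm{Var}\,e^{q\zeta_k}\le C/s_k.$$
The function $t\mapsto Ee^{t\zeta_k}$ is convex and bounded on $[0,2b]$, hence Lipschitz on $[a,b]$. It equals one at $p_k$, so $|Ee^{q\zeta_k}-1|\le C/R$. The variables $\zeta_k$ of two leaves are independent unless the leaves are siblings, and each leaf has at most one sibling. It follows that
$$\|S_q-1\|_2\le C\big(M^{-1/2}+R^{-1}+n_q^{-1/2}\big).$$

By (8), every fixed positive moment of $S_q$ is bounded. For $u=b/q\ge1$ we have $S^u\le1+u|S-1|(1+S)^{u-1}$. Hence $ES_q^{b/q}\le1+C\|S_q-1\|_2$. Since $\sum_q\sqrt{n_q}\le\sqrt{Rn}$,
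$$E(h'/h)^b\le1+C\big(M^{-1/3}+\sqrt{R/n}\big)\le1+CM^{-1/3}.$$
Together with the bound on the volumes, this proves the lemma. ∎
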